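\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\mb}{\mathrm{mb}}
\newcommand{\wSBM}{\mathrm{wSBM}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tD}{\widetilde{D}}

\title{A Short Proof that the Metric Backbone\\ Preserves Community Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{metric backbone} of a weighted graph consists of the edges that no
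detour can beat. Dreveton, Chucri, Grossglauser and Thiran determined, up to a
constant factor, the probability that an edge of a weighted stochastic block
model lies in the backbone. We give a short, self-contained proof of their
theorem under the same assumptions. It grows a single ball around one endpoint
of the edge and evaluates a telescoping sum. It needs no collision estimate, no
concentration of edge counts and no branching process approximation. The same
computation gives the exact constant, so that their upper and lower bounds
become one asymptotic equality.
\end{abstract}

\section{Introduction}

In a \emph{distance graph}, each edge has a positive cost, and costs add up
along paths. An edge is of no use for routing when a cheaper detour joins its
endpoints. Deleting all such edges leaves the \emph{metric backbone}, a subgraph
that has the same distances and is often much sparser.

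Detours look easier to find inside a dense community than between two
communities, so one might fear that this deletion blurs the communities.
Dreveton, Chucri, Grossglauser and Thiran~\cite{DCGT} examined this question in
the weighted stochastic block model (wSBM). Let $p_{ab}=B_{ab}\rho_n$ be the
edge probability between blocks $a$ and $b$, let $p^{\mb}_{ab}$ be its analogue
in the backbone, and let $\lambda_{ab}$ be the density of the costs at zero.
Their main result \cite[Theorem~1]{DCGT} reads
\begin{equation}\label{eq:original}
 (1+o(1))\frac{\lambda_{ab}}{\tau_{\max}}
 \;\le\; \frac{n\rho_n}{\log n}\,\frac{p^{\mb}_{ab}}{p_{ab}}
 \;\le\; (1+o(1))\frac{\lambda_{ab}}{\tau_{\min}},
\end{equation}
where $\tau_{\min}$ and $\tau_{\max}$ are the extreme row sums of a matrix $T$
built from the parameters. Their proof grows a ball around each of two vertices
and estimates when the balls meet.

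We prove~\eqref{eq:original} by a more direct route. An edge survives when it
costs no more than the best detour, so its survival probability is essentially
proportional to the \emph{mean} cost of that detour. To compute this mean we
grow one ball, and we measure its size by weighting the vertices with a Perron
eigenvector. The logarithm of this size increases at a nearly constant mean
speed, whichever communities the ball contains, and it must increase by about
$\log n$ before the target is reached. Dividing one quantity by the other gives
the answer. It shows that the middle term of~\eqref{eq:original} converges to
$\lambda_{ab}/\tau_*$, where $\tau_*\in[\tau_{\min},\tau_{\max}]$ is the Perron
eigenvalue of~$T$.

Section~\ref{sec:results} states the results, Section~\ref{sec:previous}
compares the argument with earlier ones, and Section~\ref{sec:conclusion}
concludes. The whole proof of the theorem is in Appendices~\ref{app:prop}
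and~\ref{app:thm}.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$. The subscripts $\min$ and $\max$ refer to the
extreme entries of a vector or matrix, $\odot$ is the entrywise product, and
$1_k$ is the all-ones vector. The exponential law of rate $r$ is $\Exp(r)$, and
$\|X\|_2=(\E X^2)^{1/2}$. We use Perron's theorem in the following form: a
square matrix with positive entries has an eigenvector with positive entries,
whose eigenvalue (the \emph{Perron eigenvalue}) is the spectral radius. In
particular, this eigenvalue is continuous in the entries.

\section{Edge Survival in Weighted Stochastic Block Models}
\label{sec:results}

\subsection{Definitions and Assumptions}

Let $G=([n],E,c)$ be an undirected graph with positive edge costs, and let
$C(u,v)$ be the least cost of a path from $u$ to $v$. The edge set $E^{\mb}$ of
the metric backbone consists of the edges that lie on a least-cost path between
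some two vertices.

We write $(z,G)\sim\wSBM(n,\pi,p,F)$ for the following model. The labels
$z_1,\dots,z_n\in[k]$ are independent with law $\pi$. Given $z$, the pairs of
vertices are independent. A pair with labels $a,b$ is an edge with probability
$p_{ab}=p_{ba}$, and if so its cost has distribution function $F_{ab}=F_{ba}$.
For two fixed distinct vertices $u$ and $v$, we set
\[
 p^{\mb}_{ab}=\pr\big(\{u,v\}\in E^{\mb}\mid z_u=a,\ z_v=b\big).
\]
Our hypotheses are those of~\cite{DCGT}.

\begin{assumption}[Edge probabilities]\label{ass:scaling}
We have $p_{ab}=B_{ab}\rho_n$ with $n\rho_n/\log n\to\infty$. None of $k$, $B$,
$\pi$, $F$ depends on $n$, and all entries of $B$ and $\pi$ are positive.
\end{assumption}

\begin{assumption}[Costs]\label{ass:costs}
Each $F_{ab}$ is continuous, vanishes at $0$, and has a right derivative
$\lambda_{ab}>0$ at~$0$.
\end{assumption}

With $\Lambda=(\lambda_{ab})$, let
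\[
 T=[\Lambda\odot B]\,\diag(\pi),\qquad \tau=T1_k,
\]
and let $\tau_*$ be the Perron eigenvalue of $T$.

\begin{remark}\label{rem:perron}
Let $h$ be a positive vector with $Th=\tau_*h$. Reading this equation at a
smallest and at a largest coordinate of $h$ gives
$\tau_{\min}\le\tau_*\le\tau_{\max}$.
\end{remark}

\subsection{Cost of the Best Detour}

A \emph{detour} is a path from $u$ to $v$ that does not use the edge $\{u,v\}$.
Our one estimate on detours concerns the complete graph with exponential costs,
and it involves no block structure.

\begin{proposition}\label{prop:detour}
Let $n\ge3$, and let $r$ be a symmetric $n\times n$ matrix with positive entries
and Perron eigenvalue $\sigma$, such that $r_{\max}\le\kappa\, r_{\min}$. Give
the edges $\{x,y\}$ of the complete graph on $[n]$ independent costs
$Y_{xy}\sim\Exp(r_{xy})$, and let $\tD$ be the least cost of a detour. Then
\[
 \sigma\,\E\tD=\log n+O(1)
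 \qquad\text{and}\qquad
 \sigma\,\|\tD\|_2=O(\log n),
\]
with implied constants that depend only on $\kappa$.
\end{proposition}

The idea is to visit the vertices in order of distance from $u$. Let $\Phi_j$ be
the total weight of the first $j$ of them under the Perron eigenvector of $r$.
By the eigenvector equation, the mean relative increase of $\Phi_j$ in one step
is $\sigma$ times the mean duration of that step, up to a correction for pairs
inside the ball. The relative increases telescope to a logarithm. The correction
is of the order of the probability that the step finds $v$. Since $v$ is found
only once, the corrections add up to $O(1)$. Appendix~\ref{app:prop} gives the
details.

\subsection{Edge Probabilities in the Metric Backbone}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:scaling} and~\ref{ass:costs}, for all $a,b\in[k]$,
\[
 \lim_{n\to\infty}\ \frac{n\rho_n}{\log n}\,\frac{p^{\mb}_{ab}}{p_{ab}}
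 =\frac{\lambda_{ab}}{\tau_*}.
\]
In particular, by Remark~\ref{rem:perron}, the bounds~\eqref{eq:original} hold.
\end{theorem}

The proof, in Appendix~\ref{app:thm}, generates both the presence and the cost
of each edge from one exponential variable and then applies
Proposition~\ref{prop:detour}.

When all the $\lambda_{ab}$ are equal, the theorem gives
$p^{\mb}_{ab}/p^{\mb}_{a'b'}=(1+o(1))\,p_{ab}/p_{a'b'}$ for all
$a,b,a',b'\in[k]$. The backbone therefore thins all pairs of blocks in the same
proportion. The bounds~\eqref{eq:original} give this conclusion only when
$\tau_{\min}=\tau_{\max}$.

\begin{example}
Take two blocks with $\pi=(3/4,1/4)$, $B_{11}=B_{22}=13$, $B_{12}=3$, and all
$\lambda_{ab}=1$. Then $\tau_{\min}=11/2$ and $\tau_{\max}=21/2$, so the two
sides of~\eqref{eq:original} differ by a factor of almost two. The vector
$(3,1)$ is an eigenvector of $T$ with eigenvalue $\tau_*=10$, and thus
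\[
 p^{\mb}_{ab}=(1+o(1))\,\frac{B_{ab}}{10}\,\frac{\log n}{n}.
\]
\end{example}

\subsection{Typical Distances and the Threshold Graph}

Our proof of Theorem~\ref{thm:main} does not use concentration of distances, but
a few more lines yield it. Part~(a) below sharpens \cite[Proposition~1]{DCGT}.
Part~(b) identifies the surviving edges, up to a vanishing fraction.

\begin{corollary}\label{cor:threshold}
Let $\theta=\log n/(\tau_*n\rho_n)$ and $E^\theta=\{e\in E: c(e)\le\theta\}$.
Under Assumptions~\ref{ass:scaling} and~\ref{ass:costs}, and conditionally on
$z_u=a$ and $z_v=b$:
\begin{enumerate}
\item[(a)] $C(u,v)/\theta\to1$ in probability;
\item[(b)] the probability that $\{u,v\}$ lies in exactly one of $E^{\mb}$ and
$E^\theta$ is $o(p^{\mb}_{ab})$.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:cor} contains the proof.

\section{Comparison with Earlier Proofs}
\label{sec:previous}

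\subsection{The Original Argument}

The only earlier proof of~\eqref{eq:original} that we know is the one
in~\cite{DCGT}. It first bounds $C(u,v)$ with high probability. For exponential
costs, this takes concentration of the number of edges leaving a ball, mean and
variance estimates for its radius, a proof that two balls of size
$\sqrt{n\log n}$ meet, and a proof that two balls of size $\sqrt{n/\log n}$ do
not. Two successive couplings extend the bound to uniform and then to general
costs. An integral formula adapted from Van Mieghem and Wang~\cite{VMW} finally
turns it into an estimate of $p^{\mb}_{ab}$.

Here, absent edges are treated as expensive edges of a complete graph. The
number of edges leaving a ball is then known, and one coupling suffices. There
is no second ball, and hence no collision to study. The independence of an edge
from its detours replaces the integral formula. Working with moments also
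settles a point that \cite[Appendix~B.1]{DCGT} leaves implicit. The ratio
$p^{\mb}_{ab}/p_{ab}$ tends to zero, so an event of unusually large distance
cannot be discarded merely because its probability is $o(1)$. The crude bound on
$\|\tD\|_2$ controls its contribution.

\subsection{First-Passage Percolation}

Several of our ingredients are classical. Growing a single ball in the complete
graph with $\Exp(1)$ costs is the method of Davis and Prieditis~\cite{DP} and of
Janson~\cite{Janson}. It gives the mean distance
$\frac1{n-1}\sum_{j<n}\frac1j$. This is also the probability that an edge is a
shortest path; see Peres, Sotnikov, Sudakov and Zwick \cite[Lemma~3.5]{PSSZ},
whose Lemma~4.2 uses the device of revealing the tested edges last. Our coupling
is the quantile coupling of \cite[Section~2]{Janson}, also used in~\cite{DCGT},
applied to costs that may be infinite. The classical computation relies on two
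symmetries: the total rate out of a ball depends only on its size, and the rank
of the target is uniform. Both fail in a block model, and steps~(ii) and~(iii)
of Appendix~\ref{app:prop} take their place.

Weighting types by a Perron eigenvector is standard for multitype branching
processes \cite[Chapter~V]{AN}, where the Perron eigenvalue is the growth rate.
Christoph, Morawski and Wigderson~\cite{CMW} have used such weights to guide an
exploration in bond percolation. Our contribution is to sum the increments of
the logarithm of this weight in the finite graph itself, and to stop at the
target, where the total error is still bounded.

Kolossv\'ary and Komj\'athy~\cite{KK} and Dey and Kim~\cite{DK} obtain limit
laws for distances and hop counts in inhomogeneous models. These results are
much finer than a mean, and their proofs analyze the collision of two branching
processes. Both papers assume constant row sums, which corresponds here to
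$\tau_{\min}=\tau_{\max}$. Our proofs invoke no result from any of the works
cited in this section.

\section{Conclusion}
\label{sec:conclusion}

An edge between blocks $a$ and $b$ survives with probability asymptotic to
$\lambda_{ab}\theta$, where $\theta=\log n/(\tau_*n\rho_n)$ is the typical cost
of the best detour. This cost is set by one eigenvalue of the whole network, and
to first order it does not depend on the blocks of the endpoints. This is why
the backbone favors neither the edges inside communities nor those between them
when the costs have a common density at zero. We have not revisited the separate
guarantee for spectral clustering in \cite[Theorem~2]{DCGT}.

\appendix

\section{Proof of Proposition~\ref{prop:detour}}
\label{app:prop}

Rescaling $r$ does not change the law of $\sigma\tD$, so we assume
$1\le r_{xy}\le\kappa$. Then $\sigma\le\kappa n$, as in Remark~\ref{rem:perron}.
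Let $\phi$ be a positive vector with $r\phi=\sigma\phi$ and $\phi_{\min}=1$.
Every $\sigma\phi_x$ lies between $\sum_y\phi_y$ and $\kappa\sum_y\phi_y$, so
$1\le\phi_x\le\kappa$.

Delete the edge $\{u,v\}$, and list the vertices $w_1=u,w_2,\dots,w_n$ in order
of their distances $0=t_1<t_2<\dots<t_n$ from $u$. Put $S_j=\{w_1,\dots,w_j\}$
and $\Delta_j=t_{j+1}-t_j$, and let $\cF_j$ be the $\sigma$-field generated by
$(w_i,t_i)_{i\le j}$. Define $N\in[n-1]$ by $w_{N+1}=v$. Then
\[
 \tD=\sum_{j=1}^{N}\Delta_j
 \qquad\text{and}\qquad
 \{N\ge j\}=\{v\notin S_j\}\in\cF_j .
\]
For $j<n$ and $y\notin S_j$, let $R_j(y)$ be the total rate of the edges from
$S_j$ to $y$, and let $R_j=\sum_{y\notin S_j}R_j(y)$. All that $\cF_j$ reveals
about these edges is that $t_i+Y_{w_iy}>t_j$. By lack of memory, the excesses
$t_i+Y_{w_iy}-t_j$ are conditionally independent and exponential with their
original rates. The smallest one determines the next step, so
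\begin{equation}\label{eq:step}
 \Delta_j\mid\cF_j\ \sim\ \Exp(R_j),
 \qquad
 \pr(w_{j+1}=y\mid\cF_j)=\frac{R_j(y)}{R_j}.
\end{equation}
Since only one edge is missing, $R_j\ge j(n-j)-1\ge j(n-j)/2$.

\paragraph{(i) The second moment.}
By~\eqref{eq:step} and the bounds on $\sigma$ and $R_j$,
\begin{equation}\label{eq:L2}
 \|\sigma\Delta_j\|_2\le\frac{2\sqrt2\,\kappa n}{j(n-j)}
 =2\sqrt2\,\kappa\Big(\frac1j+\frac1{n-j}\Big).
\end{equation}
Hence $\sigma\|\tD\|_2\le\sum_{j<n}\|\sigma\Delta_j\|_2=O(\log n)$.

\paragraph{(ii) The telescoping sum.}
Let $\Phi_j=\sum_{x\in S_j}\phi_x\in[j,\kappa j]$ and
$X_j=\phi_{w_{j+1}}/\Phi_j\in[0,\kappa/j]$. Since $1+X_j=\Phi_{j+1}/\Phi_j$, we
have $X_j=\log(\Phi_{j+1}/\Phi_j)+O(j^{-2})$. Therefore, with a deterministic
bound on the error,
\begin{equation}\label{eq:telescope}
 \sum_{j=1}^NX_j=\log N+O(1).
\end{equation}
We now compare $X_j$ with $\sigma\Delta_j$. By~\eqref{eq:step} and the equation
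$r\phi=\sigma\phi$,
\[
 \E[X_j\mid\cF_j]=\frac1{R_j\Phi_j}\sum_{y\notin S_j}R_j(y)\,\phi_y,
 \qquad
 \E[\sigma\Delta_j\mid\cF_j]=\frac{\sigma}{R_j}
 =\frac1{R_j\Phi_j}\sum_{x\in S_j}\sum_{y\in[n]}r_{xy}\,\phi_y .
\]
The first sum is obtained from the second by dropping the $j^2$ terms with
$y\in S_j$ and the term $(x,y)=(u,v)$. These are at most $2j^2$ terms, each at
most $\kappa^2$. As $\Phi_j\ge j$, we get
\begin{equation}\label{eq:drift}
 0\le\E[\sigma\Delta_j-X_j\mid\cF_j]\le2\kappa^2\,\frac{j}{R_j}.
\end{equation}
Multiply by the $\cF_j$-measurable indicator $\1\{N\ge j\}$, take expectations,
and sum over $j$. With~\eqref{eq:telescope}, this gives
\begin{equation}\label{eq:key}
 \sigma\,\E\tD=\E\log N+O\Big(1+\E\sum_{j=1}^N\frac{j}{R_j}\Big).
\end{equation}

\paragraph{(iii) The step that finds $v$.}
By~\eqref{eq:step},
\[
 \pr(N=j)=\E\Big[\1\{N\ge j\}\frac{R_j(v)}{R_j}\Big],
 \qquad\text{where } j-1\le R_j(v)\le\kappa j \text{ on } \{N\ge j\}.
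\]
These probabilities sum to one, so $\E\sum_{j\le N}(j-1)/R_j\le1$. Since
$R_1\ge1$, and $j\le2(j-1)$ for $j\ge2$, it follows that
\begin{equation}\label{eq:error}
 \E\sum_{j=1}^N\frac j{R_j}\le3 .
\end{equation}
The upper bound on $R_j(v)$ gives $\pr(N=j)\le2\kappa/(n-j)\le4\kappa/n$ for
$j\le n/2$. Using $n^n/n!\le e^n$, we obtain
\begin{equation}\label{eq:rank}
 0\le\E\log\frac nN\le\log2+\frac{4\kappa}n\sum_{j=1}^n\log\frac nj
 \le\log2+4\kappa .
\end{equation}
Substituting~\eqref{eq:error} and~\eqref{eq:rank} into~\eqref{eq:key} yields
$\sigma\,\E\tD=\log n+O(1)$. \qed

\section{Proofs for the Block Model}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

Fix a labeling $z$ with $z_u=a$ and $z_v=b$, and write $\pr_z$ and $\E_z$ for
probability and expectation given $z$. Let $D\in(0,\infty]$ be the least cost of
a detour in $G$. If the edge $\{u,v\}$ is present and $c(u,v)\le D$, it is
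itself a least-cost path. If $c(u,v)>D$, any path through it can be made
cheaper. As $D$ depends only on the other pairs,
\begin{equation}\label{eq:survival}
 \pr_z\big(\{u,v\}\in E^{\mb}\big)=p_{ab}\,\E_zF_{ab}(D),
 \qquad\text{where } F_{ab}(\infty)=1 .
\end{equation}

\paragraph{(i) Coupling with exponential costs.}
Put $r_{xy}=\lambda_{z_xz_y}p_{z_xz_y}$ for all $x,y\in[n]$, and take $Y$ and
$\tD$ as in Proposition~\ref{prop:detour}, with
$\kappa=(\Lambda\odot B)_{\max}/(\Lambda\odot B)_{\min}$. For a pair $e$ whose
labels have parameters $p,\lambda,F$, set
\[
 c(e)=F^{-1}\Big(\frac{1-\exp(-\lambda pY_e)}{p}\Big).
\]
Here $F^{-1}(s)=\inf\{t\ge0:F(t)\ge s\}$ for $s<1$, while $F^{-1}(s)=\infty$ for
$s\ge1$, and an infinite cost means that the edge is absent. The numerator is
uniform on $(0,1)$, so $\pr_z(c(e)\le t)=pF(t)$ for every finite $t$. These
costs thus produce a graph with the law of $G$ given $z$.

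Because $p\le1$, the argument of $F^{-1}$ lies between
$\lambda Y_e-(\lambda Y_e)^2/2$ and $\lambda Y_e$. By
Assumption~\ref{ass:costs}, $F^{-1}(s)/s\to1/\lambda$ as $s\downarrow0$. So for
each $\epsilon\in(0,1)$ there is a $\delta>0$, independent of $n$, $z$ and $e$,
such that $|c(e)-Y_e|\le\epsilon Y_e$ whenever $Y_e\le\delta$. Since $c(e)$ is a
nondecreasing function of $Y_e$, we also have
$c(e)\ge(1-\epsilon)\min(Y_e,\delta)$ in all cases. Summing the first inequality
along the best detour for $Y$, and the second along an arbitrary detour, shows
that
\begin{equation}\label{eq:coupling}
 |D-\tD|\le\epsilon\tD\qquad\text{whenever }\tD\le\delta .
\end{equation}
Now fix $\eta>0$. By~\eqref{eq:coupling} and Assumption~\ref{ass:costs}, there
is a $\gamma>0$, independent of $n$ and $z$, such that
$|F_{ab}(D)-\lambda_{ab}\tD|\le\eta\tD$ whenever $\tD\le\gamma$. When
$\tD>\gamma$, the same difference is at most $1+\lambda_{ab}\tD\le K_\eta\tD^2$,
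with $K_\eta=\gamma^{-2}+\lambda_{ab}\gamma^{-1}$. In both cases,
\begin{equation}\label{eq:linear}
 |F_{ab}(D)-\lambda_{ab}\tD|\le\eta\tD+K_\eta\tD^2 .
\end{equation}

\paragraph{(ii) Taking expectations.}
Let $n_\ell$ be the size of block $\ell$, and call $z$ \emph{typical} if
$|n_\ell-n\pi_\ell|\le n^{2/3}$ for all $\ell$. The following estimates are
uniform over typical $z$. The matrix
$T_z=[\Lambda\odot B]\,\diag(n_1/n,\dots,n_k/n)$ tends to $T$, so its Perron
eigenvalue tends to $\tau_*$. If $h$ is a positive eigenvector of $T_z$, then
$(h_{z_x})_{x\in[n]}$ is a positive eigenvector of $r$, with the eigenvalue
multiplied by $n\rho_n$. Hence $\sigma=(1+o(1))\tau_*n\rho_n$, and
Proposition~\ref{prop:detour} gives
\begin{equation}\label{eq:moments}
 \E_z\tD=(1+o(1))\,\theta,\qquad \E_z\tD^2=O(\theta^2),
 \qquad\text{where }\theta=\frac{\log n}{\tau_*n\rho_n}.
\end{equation}
By Assumption~\ref{ass:scaling}, $\theta\to0$. Taking expectations
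in~\eqref{eq:linear}, and letting first $n\to\infty$ and then $\eta\to0$, we
find
\begin{equation}\label{eq:L1}
 \E_z|F_{ab}(D)-\lambda_{ab}\tD|=o(\theta).
\end{equation}
By~\eqref{eq:moments} and~\eqref{eq:L1}, the probability in~\eqref{eq:survival}
equals $(1+o(1))\,p_{ab}\lambda_{ab}\theta$, which is of order $(\log n)/n$.
Given $z_u$ and $z_v$, each $n_\ell$ differs by at most $2$ from a binomial
variable with parameters $n-2$ and $\pi_\ell$. By Hoeffding's inequality, $z$ is
therefore atypical with probability $O(\exp(-n^{1/3}))=o(1/n)$. Averaging over
$z$ gives $p^{\mb}_{ab}=(1+o(1))\,p_{ab}\lambda_{ab}\theta$, which is the
theorem. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}
\label{app:cor}

In the setting of Appendix~\ref{app:prop}, let
$\xi_j=\1\{N\ge j\}(\sigma\Delta_j-X_j)$ and $m_j=\E[\xi_j\mid\cF_j]$.
By~\eqref{eq:telescope},
\[
 \sigma\tD-\log n=\sum_{j<n}(\xi_j-m_j)+\sum_{j<n}m_j-\log\frac nN+O(1).
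\]
The terms of the first sum are martingale differences. Its second moment is thus
at most $\sum_j\E\xi_j^2$, which is $O(1)$ by~\eqref{eq:L2} and
$X_j\le\kappa/j$. The second sum and $\log(n/N)$ are nonnegative with bounded
means, by~\eqref{eq:drift}, \eqref{eq:error} and~\eqref{eq:rank}. Hence
$\E|\sigma\tD-\log n|=O(1)$. In the setting of Appendix~\ref{app:thm}, this
gives
\begin{equation}\label{eq:concentration}
 \E_z|\tD-\theta|=o(\theta)\qquad\text{uniformly over typical } z.
\end{equation}

(a) By~\eqref{eq:concentration} and~\eqref{eq:coupling}, $D/\theta\to1$ in
probability. Moreover $C(u,v)=D$ unless $\{u,v\}\in E^{\mb}$, and this event has
probability $p^{\mb}_{ab}=o(1)$.

(b) The pair $\{u,v\}$ lies in exactly one of the two sets when it is an edge
whose cost falls between $D$ and $\theta$. Given a typical $z$, this has
probability $p_{ab}\,\E_z|F_{ab}(D)-F_{ab}(\theta)|$. By~\eqref{eq:L1},
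\eqref{eq:concentration} and $F_{ab}(\theta)=\lambda_{ab}\theta+o(\theta)$, this
is $o(p_{ab}\theta)=o(p^{\mb}_{ab})$. Atypical labelings contribute $o(1/n)$.
\qed

\end{document}
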